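# How Much May Cluster Sizes Fluctuate? Stability Thresholds for Gradient Tracking in Open Multi-cluster Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies Nash equilibrium (NE) seeking by gradient tracking in unconstrained multi-cluster games whose players join and leave. The size of a cluster acts as its learning rate, so a changing population can cause divergence even if the NE never moves. We determine how large the relative fluctuation of the cluster sizes may be, in the worst case over who joins and leaves, when the stepsize and the probability of a membership change are small. For strongly monotone games with condition number $\kappa$, the threshold is exactly $1/\kappa$. For quadratic games with a membership-independent Jacobian and $\kappa\ge5$, it lies between $\pi/(2\kappa+8)$ and $\pi/(2\kappa-2)$, with no restriction on the number of clusters or the dimension. Below the thresholds, mass-preserving gradient tracking converges linearly in expectation to a neighborhood of the time-varying NE. Above them, there are games in which suitable arrivals and departures cause almost sure divergence at every sufficiently small stepsize.

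**Keywords:** Multi-cluster games, open networks, gradient tracking, stability threshold, parametric resonance.

## 1. INTRODUCTION

In a multi-cluster game, players cooperate inside clusters that compete with one another. Meng and Li (2023) gave a linearly convergent gradient tracking algorithm for a fixed population. Sun, Meng and Lu (2026) opened this model to random arrivals and departures, without global knowledge of the population. Their analysis accounts for the movement of the NE and for the errors introduced at membership changes.

Their simulation uses the stepsizes $\alpha/(n_i^k+1)$, where $n_i^k$ is the current size of cluster $i$. This choice cancels a further effect of openness. The network gives cluster $i$ a weight proportional to $n_i^k+1$, so a cluster with a constant stepsize learns faster when it is larger. This raises a question: *how far may a cluster's size stray from the size for which its stepsize was chosen?*

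Existing results for open games limit how often the membership changes. Xu et al. (2025) and Liu et al. (2026) work with intermittent changes. The contraction condition of Sun et al. (2026) requires the probability of a change to be at most of the order of the stepsize. Lei et al. (2026) introduced a mass-preserving treatment of departures in multi-coalition games. Their fixed-stepsize theorem bounds the error across one interval between changes, on compact strategy sets.

For closed games, Meng and Li (2023, arXiv version) assume that the size-weighted pseudo-gradient is also strongly monotone. Chasnov et al. (2019) study non-uniform learning rates. Wang et al. (2025) point out that strong monotonicity does not suffice under asynchronous updates, and prove convergence under a diagonal dominance condition. To our knowledge, the tolerable amplitude of the fluctuations has not been determined.

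Let $\varepsilon$ be the relative fluctuation of the sizes and $\kappa$ the condition number of an unconstrained, strongly monotone game. The contributions are as follows.

(1) The worst-case stability threshold is $\varepsilon=1/\kappa$ (Theorem 1). Below it, the stepsize and the probability of a change must be small, but neither bound depends on the other quantity.

(2) For quadratic games with a fixed Jacobian, the threshold is $\frac{\pi}{2\kappa}+O(\kappa^{-2})$ (Theorem 2). For large $\kappa$, this exceeds what monotonicity of the weighted pseudo-gradient, or any common quadratic Lyapunov function, can certify. The proof rests on an inequality for a signal and its Hilbert transform.

(3) In that class, the asymptotically worst game has two clusters, scalar strategies, and identical players within each cluster. Additional clusters or dimensions do not lower the leading constant.

Section 2 gives the model, Section 3 the results and proofs, and Section 4 an example. Section 5 concludes.

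*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For a positive vector $\psi$, let $\|\mathbf x\|_\psi=\|\mathrm{diag}(\sqrt\psi)\mathbf x\|_F$. For functions of time, $\|\cdot\|_2$ is the $L^2$ norm and $H^1$ is the space with $u,\dot u\in L^2$. The Fourier transform $\hat u$ is unitary and sends $\dot u$ to $\mathrm i\omega\hat u$. A superscript $+$ denotes the value after one stage.

## 2. PROBLEM FORMULATION

We use the model of Sun et al. (2026) without strategy constraints. There are $m$ clusters, and cluster $i$ must agree on a strategy $y_i\in\mathbb R^{q_i}$. Put $q=\sum_iq_i$. At time $k$, cluster $i$ has $n_i^k$ players, and $n^k=\sum_in_i^k$. The players present at time $0$ never leave. They include one representative of each cluster, numbered $1$.

Player $j$ of cluster $i$ has a cost $f_{ij}:\mathbb R^q\to\mathbb R$, with partial gradient $g_{ij}=\nabla_if_{ij}$. Each cluster minimizes the average cost of its members. The pseudo-gradient is

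$$F^k(y)=\mathrm{col}\Big(\frac1{n_i^k}\sum_jg_{ij}(y)\Big)_{i=1}^m. \tag{1}$$

The game is *quadratic* if all $g_{ij}$ are affine. In that case $A^k$ denotes the Jacobian of $F^k$.

Independently of the past, each stage is an update, an arrival stage or a departure stage, with probabilities $p_u,p_a,p_d$. Put $p=p_a+p_d$. A *population policy* decides who arrives or leaves (possibly nobody), the costs of newcomers, and the new graphs. It may depend arbitrarily on the past. The players and graphs do not change at updates. A policy is *admissible* if it maintains the following assumptions.

**Assumption 1.** Every $g_{ij}$ is $\ell$-Lipschitz. Every $F^k$ is $\mu$-strongly monotone and $L$-Lipschitz.

Put $\kappa=L/\mu$. The NE at time $k$ is the unique zero $x^{*,k}$ of $F^k$.

**Assumption 2.** Every player satisfies $\|g_{ij}(x^{*,0})\|\le M$.

Strong monotonicity then gives $\|x^{*,k}-x^{*,0}\|\le\sqrt m\,M/\mu$.

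**Assumption 3.** The graph of representatives and the intra-cluster graphs are undirected and connected, with self-loops. Their weight matrices $W_0$ and $W_i^k$ are doubly stochastic, with positive entries at least $\underline w>0$. Each arriving or departing player has a *remaining* neighbor, that is, one present both before and after the stage.

**Assumption 4.** Cluster $i$ uses the stepsize $\alpha/(\hat n_i+1)$, where $\hat n_i\ge0$ is a fixed nominal size. For some $\varepsilon<1$,

$$d_i^k:=\frac{n_i^k+1}{\hat n_i+1}\in[1-\varepsilon,1+\varepsilon]\qquad\text{for all }i,k. \tag{2}$$

Write $D^k=\mathrm{diag}(d_1^kI_{q_1},\dots,d_m^kI_{q_m})$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $m,q_i,\hat n_i,\ell,\mu,L,\underline w,\varepsilon$. They may change from line to line. Throughout, $0<\alpha\le1$.

## 3. MAIN RESULT

Each player keeps an estimate $x_{(ij)}\in\mathbb R^q$ of the strategy profile and a gradient tracker $v_{ij}\in\mathbb R^{q_i}$. Let $\mathbf x$ have rows $x_{(ij)}^\top$. Let row $(i,j)$ of $\mathbf V\in\mathbb R^{n^k\times q}$ contain $v_{ij}^\top/(\hat n_i+1)$ in block $i$ and zeros elsewhere. In the composite matrix $\mathscr W^k$, a representative uses half of its row of $W_i^k$ and half of its row of $W_0$. Every other player uses its row of $W_i^k$.

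**Algorithm 1.** Start from arbitrary estimates, with $v_{ij}=g_{ij}(x_{(ij)})$. At an update, set

$$\mathbf x^+=\mathscr W\mathbf x-\alpha\mathbf V,\qquad v_{ij}^+=\sum_l(W_i)_{jl}v_{il}+g_{ij}(x_{(ij)}^+)-g_{ij}(x_{(ij)}). \tag{3}$$

At other stages, each newcomer takes the average estimate of its remaining neighbors. The trackers follow one of two rules, and nothing else changes.

- **Rule AV** (averaging; Sun et al., 2026). A newcomer takes the average tracker of its remaining neighbors.
- **Rule MP** (mass preservation; adapted from Lei et al., 2026). A newcomer sets $v_{ij}=g_{ij}(x_{(ij)})$. A departing player splits $v_{ij}-g_{ij}(x_{(ij)})$ equally among its remaining neighbors, who add their shares to their trackers.

Rule AV is analyzed for quadratic games only.

**Lemma 1** (Meng and Li, 2023). Let $\psi^k$ have entries $2/(n^k+m)$ at representatives and $1/(n^k+m)$ elsewhere. Under Assumption 3, $\psi^\top\mathscr W=\psi^\top$. The matrix $\mathscr W-\mathbf 1\psi^\top$ has norm less than one with respect to $\|\cdot\|_\psi$, and $\|W_i-\mathbf 1\mathbf 1^\top/n_i\|<1$.

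Under Assumptions 3 and 4 the possible matrices form a compact set, so these norms have a common bound $\sigma<1$. Let $\bar v_i$ be the mean tracker of cluster $i$, let $\bar v=\mathrm{col}(\bar v_i)$, and let $\mathbf v_i$ have rows $v_{ij}^\top$. Define

$$y=\mathbf x^\top\psi,\qquad \Delta(\mathbf x)=\|\mathbf x-\mathbf 1\psi^\top\mathbf x\|_\psi,\qquad \Delta_v=\sum_i\|\mathbf v_i-\mathbf 1\bar v_i^\top\|_F .$$

The error and the residual are

$$e^k=\max_{i,j}\|x^k_{(ij)}-x^{*,k}\|,\qquad r^k=\Delta(\mathbf x^k)+\max_{i,j}\|v^k_{ij}\|.$$

**Definition 1.** Algorithm 1 is *stable* if there are constants $\alpha_0,p_0,c,C>0$ such that, for all $\alpha\le\alpha_0$, all $p\le p_0$, all admissible policies and all initial estimates,

$$\mathbb E\,e^k\le C(1-c\alpha)^k(e^0+M)+CM\min\{1,p/\alpha\}\quad\text{under Rule MP}, \tag{4}$$

$$\mathbb E\,r^k\le C(1-c\alpha)^kr^0\quad\text{under Rule AV}. \tag{5}$$

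A game is *destabilizable* if the following holds for all $p_u,p_a,p_d>0$ and all sufficiently small $\alpha$. From any common initial estimate other than the NE, some admissible policy with $M=0$ gives $\limsup_k k^{-1}\log e^k>0$ almost surely.

Note that $M=0$ forces the NE to stay fixed.

We first reduce both rules to a slow variable $z$ and two disagreement variables $a,b$. Under Rule MP, take a center $x^\circ$, either always $x^{*,k}$ or always $x^{*,0}$, and put

$$z=y-x^\circ,\quad a=\Delta(\mathbf x)/\alpha,\quad b=\Delta_v,\quad \Phi(z)=D^k\big(F^k(x^\circ+z)-F^k(x^\circ)\big).$$

Set $(M_0,M_1)=(0,M)$ for the first center and $(M,0)$ for the second. Under Rule AV, let $\mathbf u=(\mathscr W-I)\mathbf x-\alpha\mathbf V$, set $M_0=M_1=0$, and put

$$z=\bar v,\quad a=\Delta_v/\alpha,\quad b=\Delta(\mathbf u)/\alpha,\quad \Phi(z)=A^kD^kz .$$

**Lemma 2.** Let Assumptions 1–4 hold, and put $h=\alpha/(n^k+m)$. At an update,

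$$\begin{aligned}
\|z^+-z+h\Phi(z)\|&\le C\alpha(\alpha a+b+M_0),\\
a^+&\le\sigma a+C(\|z\|+\alpha a+b+M_0),\\
b^+&\le\sigma b+C\alpha(\|z\|+a+b+M_0).
\end{aligned} \tag{6}$$

At an arrival or departure stage,

$$\|z^+-z\|\le C(\alpha a+M_1),\qquad a^++b^+\le C(\|z\|+a+b+M_0+M_1). \tag{7}$$

**Proof:** Cluster $i$ has total $\psi$-weight $(n_i^k+1)/(n^k+m)$. Hence

$$\alpha\mathbf V^\top\psi=hD^k\bar v+O(\alpha\Delta_v). \tag{8}$$

*Rule MP.* Every stage preserves $\sum_jv_{ij}=\sum_jg_{ij}(x_{(ij)})$, so $\bar v=F^k(y)+O(\alpha a)$. Also $F^k(x^\circ)=O(M_0)$. With (8), this gives the first line of (6), together with

$$\|\mathbf V\|_F\le C(\|z\|+\alpha a+b+M_0).$$

Lemma 1 now gives the second line. Since $\|\mathbf x^+-\mathbf x\|_F\le C\alpha(a+\|\mathbf V\|_F)$, the tracker update gives the third.

At other stages, each row of $\mathbf x^+$ is a convex combination of rows of $\mathbf x$. Thus $\|y^+-y\|+\alpha a^+\le C\alpha a$. The center moves by $O(M_1)$. All old trackers, and all gradients evaluated at old or new estimates, are $O(\|z\|+a+b+M)$. This proves (7).

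*Rule AV.* By (8), every row of $\mathbf u$ equals $-h(D^kz)^\top+O(\alpha^2a+\alpha b)$. At an update, $\mathbf x^+-\mathbf x=\mathbf u$, so the gradient difference in (3) is the Jacobian of $g_{ij}$ applied to row $(i,j)$ of $\mathbf u$. Taking cluster means, and deviations from them, gives the first two lines of (6). The third follows from

$$\mathbf u^+=\mathscr W\mathbf u-\alpha(\mathbf V^+-\mathbf V),\qquad \|\mathbf V^+-\mathbf V\|_F\le C\alpha(\|z\|+a+b).$$

At other stages, the new estimates and trackers of a cluster are convex combinations of its old ones. Hence $\|z^+-z\|+\alpha a^+\le C\alpha a$ and $\Delta(\mathbf x^+)\le C\Delta(\mathbf x)$. Lemma 1 gives

$$(1-\sigma)\Delta(\mathbf x)\le\Delta(\mathbf u+\alpha\mathbf V)\le C\alpha(\|z\|+a+b).$$

Therefore $\|\mathbf u^+\|_F\le C\alpha(\|z\|+a+b)$, which completes (7). ∎

The next two lemmas transfer contraction and expansion from the slow dynamics to Algorithm 1.

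**Lemma 3.** Let Assumptions 1–4 hold. Suppose there are a norm $|\cdot|_*$ and $c,h_0>0$ such that every map $\Phi$ that can occur satisfies

$$|z-h\Phi(z)|_*\le(1-ch)|z|_*\qquad(z\in\mathbb R^q,\ 0<h\le h_0). \tag{9}$$

Then Algorithm 1 is stable.

**Proof:** Fix $C$ so that Lemma 2 holds with $|\cdot|_*$ in place of $\|\cdot\|$, and fix $c_1>0$ with $ch\ge c_1\alpha$. Put

$$\theta=\frac{c_1}{4C},\qquad K=\frac{4C(1+\theta)}{1-\sigma},\qquad Y=\alpha(\theta a+Kb),\qquad U=|z|_*+Y.$$

At an update, (6) and (9) give

$$\begin{aligned}U^+\le{}&(1-c_1\alpha+C\theta\alpha+CK\alpha^2)|z|_*+\alpha a\big(\sigma\theta+C\alpha(1+\theta+K)\big)\\&+\alpha b\big(\sigma K+C(1+\theta)+CK\alpha\big)+O(\alpha M_0).\end{aligned}$$

For small $\alpha$, this is at most $(1-c_1\alpha/2)|z|_*+\frac{1+\sigma}2Y+O(\alpha M_0)$. At any other stage, whatever the policy does, (7) gives

$$U^+\le(1+C_1\alpha)|z|_*+C_1Y+O(\alpha M_0+M_1)$$

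for some constant $C_1$. Choose $p_0$, independently of $\alpha$, so that $(1-p)c_1/2-pC_1\ge c_1/4$ and $\frac{1+\sigma}2+pC_1\le\frac{3+\sigma}4$ for $p\le p_0$. For small $\alpha$,

$$\mathbb E[U^+\mid\text{past}]\le(1-c_1\alpha/4)U+O(\alpha M_0+pM_1).$$

Hence $\mathbb EU^k\le(1-c_1\alpha/4)^kU^0+O(M_0+pM_1/\alpha)$.

Under Rule MP, $e^k=O(U^k+M_0)$ and $U^0=O(e^0+M)$. The two centers give the two terms of the minimum in (4). Under Rule AV, $U^k$ and $r^k$ are within constant factors of each other, by the inequality $(1-\sigma)\Delta(\mathbf x)\le\Delta(\mathbf u+\alpha\mathbf V)$ and the definition of $\mathbf u$. This gives (5). ∎

A *configuration* is a list of players, costs and graphs. A *move* is a stage at which somebody arrives or leaves.

**Lemma 4.** Consider a finite set of configurations with linear gradients $g_{ij}$ that satisfy Assumptions 1–4. Suppose that:

(i) The set contains the initial configuration, in which the players of each cluster share one cost.

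(ii) Certain configurations, called *modes*, have a common total size $\bar n$. Each mode can be reached from every configuration by admissible moves within the set.

(iii) Give a mode with Jacobian $A$ the matrix $G=DA$ under Rule MP, or $G=AD$ under Rule AV. There are $T,J$ such that, for every $z_0$, some schedule of modes on $[0,T]$ with at most $J$ pieces steers $\dot z=-G(t)z$ from $z_0$ to a point with $\|z(T)\|\ge4\|z_0\|$.

Then the game is destabilizable.

**Proof:** Here $x^{*,k}=0$ and $M=0$. Constants may also depend on the finite set and on $T,J,p_a,p_d$, but not on $\alpha$.

*Step 1: disagreement stays controlled.* Let $\rho=(\theta a+b)/\|z\|$, where $\theta=(1-\sigma)/(4C)$ and $C$ is from Lemma 2. By (i), initially $z\ne0$, $a=0$ and $\rho=O(1)$. Lemma 2 gives $\|z^+-z\|\le C\alpha(1+\rho)\|z\|$ at every stage. It also gives $\sigma_2<1$ and $C_2\ge1$ with the following property. For any fixed $K_1$ and all small $\alpha$, if $\rho\le K_1$ then

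$$\rho^+\le\sigma_2\rho+C_2\ \text{ at an update},\qquad \rho^+\le C_2(\rho+1)\ \text{ at a move}.$$

Take $K_0\ge2C_2/(1-\sigma_2)$ above the initial bound on $\rho$, and put $K_1=C_2(K_0+1)$. Choose $\tau$ with $\sigma_2^\tau K_1\le K_0/2$. If successive moves are separated by at least $\tau$ updates, induction shows that $\rho\le K_0$ before each move and $\rho\le K_1$ always.

*Step 2: the policy.* Put $\bar h=\alpha/(\bar n+m)$, and divide time into epochs of $\lceil T/\bar h\rceil$ updates. At the start of an epoch, select the schedule in (iii) for the current value $z_0$ of $z$. After $j$ updates of the epoch, the target is the mode scheduled at time $j\bar h$.

The policy follows a shortest path to the target. It makes each move at the first stage of the required type that is at least $\tau$ updates after the previous move. At all other arrival and departure stages it changes nothing.

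Let $H$ bound the lengths of these paths. An epoch contains at most $JH$ moves. The number $X$ of its updates performed outside the target mode satisfies

$$\mathbb E[X\mid\text{past}]\le JH\big(\tau+1/\min\{p_a,p_d\}\big).$$

*Step 3: growth.* An epoch has $O(1/\alpha)$ updates and moves, each changing $z$ by $O(\alpha\|z\|)$. Throughout it, therefore, $C^{-1}\|z_0\|\le\|z\|\le C\|z_0\|$ and $a+b\le C\|z_0\|$. Summing the third line of (6) between moves shows that the sum of $b$ over the epoch's updates is $O(\|z_0\|)$.

Thus $z$ follows the Euler scheme of the scheduled system, with errors whose norms sum to at most $C\alpha(1+X)\|z_0\|$. The schedule has at most $J$ pieces, so the discrete Gronwall inequality gives

$$\|z_{\rm end}-z(T)\|\le C\alpha(1+X)\|z_0\|.$$

By Markov's inequality, $\|z_{\rm end}\|\ge2\|z_0\|$ with conditional probability $1-O(\alpha)$. The increments of $\log\|z\|$ over epochs are therefore bounded, with conditional mean at least $1/2$ for small $\alpha$. The strong law for bounded martingale differences, together with $p_u>0$, gives $\liminf_k k^{-1}\log\|z^k\|>0$ almost surely.

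Under Rule MP, $e^k\ge\|z^k\|$. Under Rule AV, (8) and $\rho\le K_1$ give $\|y^+-y\|\ge c\alpha\|z\|$ at each update, so $e^k+e^{k+1}\ge c\alpha\|z^k\|$ there. The claim follows in both cases. ∎

The next lemma is the source of the constant $\pi/2$. For real $u\in H^1(\mathbb R)$, let $\tilde u$ be the real function with Fourier transform $\mathrm i\,\mathrm{sgn}(\omega)\hat u$. Up to sign, this is the Hilbert transform. Cauchy–Schwarz gives $\int|u\tilde u|\le\|u\|_2^2$. We show that the constant falls to $2/\pi$ when the spectrum is concentrated near $|\omega|=1$.

**Lemma 5.** For $u\in H^1(\mathbb R;\mathbb R^q)$, put

$$P=\int_{|\omega|\le1}(1-|\omega|)\|\hat u\|^2d\omega,\qquad Q=\Big(\int_{|\omega|>1}(|\omega|-1)^2\|\hat u\|^2d\omega\Big)^{1/2}.$$

Then

$$\sum_{j=1}^q\int|u_j\tilde u_j|\,dt\le\frac2\pi\Big(\|u\|_2^2+P+Q^2+\tfrac12\|u\|_2Q\Big). \tag{10}$$

**Proof:** It suffices to treat $q=1$, since one can then sum and apply Cauchy–Schwarz to the last term. Put

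$$\zeta=(u-\mathrm i\tilde u)/\sqrt2,\qquad \chi=\dot\zeta-\mathrm i\zeta .$$

Then $\hat\zeta=\sqrt2\,\hat u\,\mathbf 1_{\omega>0}$ and $\hat\chi=\mathrm i(\omega-1)\hat\zeta$. In particular, $\|\zeta\|_2=\|u\|_2$ and $\|\chi\|_2^2\le P+Q^2$.

Where $\zeta\neq0$, write $\zeta=Re^{\mathrm i\varphi}$ and set $\zeta_l=Re^{\mathrm il\varphi}$ for integers $l\ge1$. Set $\zeta_l=0$ elsewhere. Since $\zeta_l$ is a Lipschitz function of $\zeta$, it belongs to $H^1$, and its derivative vanishes almost everywhere on $\{\zeta=0\}$. Off that set,

$$\chi=\big(\dot R+\mathrm iR(\dot\varphi-1)\big)e^{\mathrm i\varphi},\qquad \dot\zeta_l-\mathrm il\zeta_l=\big(\dot R+\mathrm ilR(\dot\varphi-1)\big)e^{\mathrm il\varphi}.$$

Hence $|\dot\zeta_l-\mathrm il\zeta_l|\le l|\chi|$, and Plancherel's theorem gives

$$\|(1-\omega/l)\hat\zeta_l\|_2\le\|\chi\|_2. \tag{11}$$

For $n\ge4$, let $I_n=\int R^2e^{\mathrm in\varphi}dt$. Direct differentiation gives

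$$\frac d{dt}\big(R^2e^{\mathrm in\varphi}\big)=\mathrm inR^2e^{\mathrm in\varphi}+\Big(1+\frac n2\Big)\zeta_{n-1}\chi+\Big(1-\frac n2\Big)\zeta_{n+1}\bar\chi .$$

The left side integrates to zero, because $R^2e^{\mathrm in\varphi}=\zeta\zeta_{n-1}$ is a product of $H^1$ functions. Therefore

$$|I_n|\le\Big(\frac12+\frac1n\Big)\Big|\int\zeta_{n-1}\chi\Big|+\Big(\frac12-\frac1n\Big)\Big|\int\zeta_{n+1}\bar\chi\Big| .$$

The first integral equals $\int_0^\infty\hat\zeta_{n-1}(-\omega)\hat\chi(\omega)d\omega$. The weight in (11) is at least one at negative frequencies, so this integral has modulus at most $\|\chi\|_2^2$.

The second has modulus at most $\int_0^\infty|\omega-1||\hat\zeta_{n+1}||\hat\zeta|d\omega$. On $[0,1]$ we have $\sqrt{1-\omega}\le1-\omega/(n+1)$, so by (11) this range contributes at most $\|\chi\|_2\sqrt P$. The range $(1,\infty)$ contributes at most $\|u\|_2Q$. Consequently,

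$$|I_n|\le P+Q^2+\tfrac12\|u\|_2Q .$$

Finally, $|u\tilde u|=R^2|\sin2\varphi|$, and

$$|\sin2\varphi|=\frac2\pi-\frac4\pi\sum_{l\ge1}\frac{\cos4l\varphi}{4l^2-1},\qquad \sum_{l\ge1}\frac1{4l^2-1}=\frac12 .$$

Multiplying by $R^2$ and integrating term by term proves (10). ∎

The following argument uses a multiplier and a homotopy, in the manner of Megretski and Rantzer (1997). Lemma 5 supplies the constraint on the time-varying gains.

**Lemma 6.** Let $A$ be real, with $A+A^\top\succeq2\mu I$ and $\|A\|\le L$. There is $T=T(\mu,L)$ with the following property. If $D(t)$ is measurable and diagonal, and $\|D(t)-I\|\le\frac\pi{2(\kappa+4)}$, then every solution of $\dot u=-AD(t)u$ satisfies $\|u(T)\|\le\frac14\|u(0)\|$.

**Proof:** Rescale time so that $L=1$ and $\mu=1/\kappa$. Write $\varepsilon=\frac\pi{2(\kappa+4)}$, and set $D=I$ for $t<0$. We first prove that

$$\|u\|_2\le3(\kappa+4)^2\,\|A^{-1}\dot u+Du\|_2\qquad\text{for all }u\in H^1(\mathbb R;\mathbb R^q). \tag{12}$$

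Normalize $\|u\|_2=1$, and put $f=A^{-1}\dot u+Du$ and $\phi=\|f\|_2$. Since $\varepsilon\le\pi/10$, (12) is immediate if $\varepsilon+\phi>1/2$. Assume otherwise, and set

$$w=A^{-1}\dot u+u=f-(D-I)u,\qquad \xi=A^{-1}\hat u .$$

Let $w_0$ and $w_1$ be the $L^2$ norms of $\hat w$ on $|\omega|\le1$ and $|\omega|>1$. Then $w_0^2+w_1^2\le(\varepsilon+\phi)^2$. Moreover, $\|\xi\|\ge\|\hat u\|$ and $\hat w=\mathrm i\omega\xi+\hat u$.

For $|\omega|>1$, these relations give $|\omega|\|\xi\|^2\ge\|\hat u\|^2$ and $(|\omega|-1)\|\hat u\|\le\|\hat w\|$. In particular, $Q\le w_1\le1/2$. For $|\omega|\le1$, they give

$$|\omega|\|\xi\|^2\ge2|\omega|\|\xi\|\|\hat u\|-|\omega|\|\hat u\|^2\ge(2-|\omega|)\|\hat u\|^2-2\|\hat u\|\|\hat w\| .$$

Since $\int\tilde u^\top u=0$, it follows that

$$\int\tilde u^\top w\,dt=\int|\omega|\,\mathrm{Re}\big((A\xi)^*\xi\big)d\omega\ge\mu\int|\omega|\|\xi\|^2d\omega\ge\mu(1+P-2w_0).$$

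On the other hand, $D$ is diagonal, so Lemma 5 and $Q^2+Q/2\le w_1$ give

$$\int\tilde u^\top w\,dt\le\phi+\frac{1+P+w_1}{\kappa+4}.$$

Combining the two bounds and multiplying by $\kappa$ yields

$$\frac4{\kappa+4}\le2w_0+w_1+\kappa\phi\le\frac{\pi\sqrt5/2}{\kappa+4}+(\kappa+\sqrt5)\phi .$$

As $4-\pi\sqrt5/2>1/3$, this proves (12).

For $s\in[0,1]$, consider $\mathcal L_su=A^{-1}\dot u+(I+s(D-I))u$, mapping $\{u\in H^1(0,\infty):u(0)=0\}$ to $L^2(0,\infty)$. Extend $u$ by zero. Then (12) and $\|\dot u\|_2\le\|\mathcal L_su\|_2+2\|u\|_2$ show that these operators are bounded below, uniformly in $s$. The method of continuity states that such an affine family is onto at $s=1$ if it is onto at $s=0$ (Gilbarg and Trudinger, 2001, Theorem 5.2). The operator $\mathcal L_0$ is onto because $\|e^{-At}\|\le e^{-\mu t}$.

Given $u_0$, solve $\mathcal L_1u_1=e^{-t}(A^{-1}-D)u_0$. Then $u=u_1+e^{-t}u_0$ is the solution starting at $u_0$, and $\|u\|_{H^1}\le C_0\|u_0\|$ with $C_0=C_0(\kappa)$. Hence $\sup_t\|u(t)\|\le C_0\|u_0\|$. Applying this from every starting time in $[0,T]$ gives

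$$T\|u(T)\|^2\le C_0^2\int_0^T\|u\|^2dt\le C_0^4\|u_0\|^2 .$$

Take $T=16C_0^4$. ∎

We can now give the two thresholds.

**Theorem 1.** (a) Let Assumptions 1–4 hold with $\varepsilon<1/\kappa$. Then Algorithm 1 is stable under Rule MP and, for quadratic games, under Rule AV.

(b) Let $1/\kappa<\varepsilon<1$. For each rule, there is a destabilizable quadratic game satisfying Assumptions 1–4 with the given $\mu,L,\varepsilon$.

**Proof:** (a) Since $\|D^k-I\|\le\varepsilon$, both forms of $\Phi$ satisfy $z^\top\Phi(z)\ge(\mu-\varepsilon L)\|z\|^2$ and $\|\Phi(z)\|\le2L\|z\|$. Thus (9) holds for the Euclidean norm, and Lemma 3 applies.

(b) Choose rationals $s,\delta$ with $1/\kappa\le s<\delta<\varepsilon$. Use scalar strategies, and choose $m$ so that there is a diagonal sign matrix $S$ with $\operatorname{tr}S=-sm$. The angle between $\mathbf 1$ and $-S\mathbf 1$ has cosine $s$. Let $A/L$ be the rotation in their plane that sends $\mathbf 1$ to $-S\mathbf 1$, extended by the identity. Then $\|A\|=L$ and $A+A^\top\succeq2\mu I$. With $D=I+\delta S$,

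$$\mathbf 1^\top DA\mathbf 1=-mL(\delta-s).$$

Under Rule AV, replace $A$ by $A^\top$. For either rule, $\mathbf 1^\top G\mathbf 1=-mL(\delta-s)$.

The modes will be the pairs $(\Sigma\Pi A\Pi^\top\Sigma,\ \Pi D\Pi^\top)$, where $\Pi$ is a cyclic shift and $\Sigma$ a diagonal sign matrix. The average $\bar G$ of the matrices $\Pi G\Pi^\top$ is circulant, so $\mathbf 1^\top\bar G=-L(\delta-s)\mathbf 1^\top$. Given $z_0$, choose $\Sigma$ with $\Sigma z_0\ge0$. The solution of $\dot z=-\Sigma\bar G\Sigma z$ satisfies

$$\sqrt m\,\|z(T)\|\ge\mathbf 1^\top\Sigma z(T)\ge e^{L(\delta-s)T}\|z_0\| .$$

Choose $T$ so that this gives $\|z(T)\|\ge5\|z_0\|$. By the Lie product formula, cycling sufficiently often through the $m$ shifts gives condition (iii) of Lemma 4.

It remains to realize the modes. Take a common nominal size $\hat n$ such that $n_\pm=(1\pm\delta)(\hat n+1)-1$ are integers, $n_-\ge2$, and $(\varepsilon-\delta)(\hat n+1)\ge1$. Use complete graphs with uniform weights. An *ordinary* player of cluster $i$ has gradient $\mu y_i$. Initially, each cluster has $n_--1$ ordinary players.

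In a mode with Jacobian $A'$, cluster $i$ has the prescribed size $n_i\in\{n_-,n_+\}$. It consists of $n_i-1$ ordinary players and one *special* player with gradient $\mu y_i+n_i((A'y)_i-\mu y_i)$. The pseudo-gradient is then $A'y$.

To change mode, the $m$ special players leave together, ordinary players come or go one at a time, and $m$ new special players arrive together. In between, $F^k(y)=\mu y$ and (2) holds. Lemma 4 applies. ∎

**Theorem 2.** (a) Let Assumptions 1–4 hold for a quadratic game, and restrict the policies to those for which $A^k=A$ is constant. If

$$\varepsilon\le\frac{\pi}{2(\kappa+4)},$$

then Algorithm 1 is stable under both rules, for every $m$ and all $q_i$.

(b) Let $\kappa\ge5$ and $\frac{\pi}{2(\kappa-1)}\le\varepsilon<1$. There is a quadratic game with constant Jacobian, satisfying Assumptions 1–4 with the given $\mu,L,\varepsilon$, that is destabilizable under both rules. It has two clusters and scalar strategies, and all players who ever belong to a given cluster have the same cost.

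**Proof:** (a) Take $T$ from Lemma 6 and put $h_0=T/N$. Consider products of factors $I-h_0AD$, with each $D$ diagonal and $\|D-I\|\le\varepsilon$. A product of $N$ factors differs by $O(1/N)$ from the corresponding product of the matrices $e^{-h_0AD}$. By Lemma 6, its norm is at most $1/2$ for a large fixed $N$.

Put $\gamma=2^{-1/N}$. Define $|z|_*$ as the supremum of $\gamma^{-j}\|\Pi z\|$ over all $j\ge0$ and all products $\Pi$ of $j$ factors. This is a norm, equivalent to $\|\cdot\|$ with constants depending only on $\mu,L$. It satisfies $|(I-h_0AD)z|_*\le\gamma|z|_*$.

For $h\le h_0$, the matrix $I-hAD$ is a convex combination of $I$ and $I-h_0AD$. This gives (9) for Rule AV. For Rule MP, use the norm $|Az|_*$ and the identity $A(I-hDA)=(I-hAD)A$. Lemma 3 applies.

(b) Put $\beta=\sqrt{L^2-\mu^2}$, and take

$$f_{1j}=-f_{2l}=\frac\mu2y_1^2+\beta y_1y_2-\frac\mu2y_2^2,\qquad A=\begin{pmatrix}\mu&\beta\\-\beta&\mu\end{pmatrix}. \tag{13}$$

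The two modes have $D_1=\mathrm{diag}(1-\delta,1+\delta)$ and $D_2=\mathrm{diag}(1+\delta,1-\delta)$. Let $\nu=\sqrt{\kappa^2(1-\delta^2)-1}$. The solution of $\dot z=-D_1Az$ from $(1,0)$ is

$$z(t)=e^{-\mu t}\Big(\cos\mu\nu t+\frac\delta\nu\sin\mu\nu t,\ \frac{(1+\delta)\beta}{\mu\nu}\sin\mu\nu t\Big).$$

At $t_1=(\pi/2+\arctan(\delta/\nu))/(\mu\nu)$ it reaches $(0,\lambda)$, where

$$\log\lambda=\operatorname{artanh}\delta-\frac{\pi/2+\arctan(\delta/\nu)}\nu\ge\frac{\delta(\nu-1/\nu)-\pi/2}\nu . \tag{14}$$

For $\delta=\frac\pi{2(\kappa-1)}$ we have $\delta\kappa<2$, so $(\nu-1/\nu)^2>\kappa^2-7>(\kappa-1)^2$. Hence $\lambda>1$. By continuity, this remains true for a slightly smaller rational $\delta$, which we now fix.

A quarter turn commutes with $A$ and exchanges $D_1$ and $D_2$. Alternating the modes for time $t_1$ each therefore multiplies the norm by $\lambda$ at every switch. From an arbitrary point, mode 1 reaches the first coordinate axis within time $\pi/(\mu\nu)$, and the alternation can start there. This proves condition (iii) of Lemma 4 for Rule MP. It also proves it for Rule AV, since $u=Az$ solves $\dot u=-ADu$ and $A/L$ is orthogonal.

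Choose $\hat n$ so that $n_\pm=(1\pm\delta)(\hat n+1)-1$ are positive integers. Start with sizes $(n_-,n_-)$, use complete graphs with uniform weights, and move one player at a time between the modes $(n_-,n_+)$ and $(n_+,n_-)$. Lemma 4 applies. ∎

**Remark 1.** The estimate in Theorem 1(a) is the classical angle condition for operator products (Gustafson, 1968). For $\kappa\ge8$, Theorem 2(a) goes beyond every common quadratic Lyapunov function of the slow dynamics. Indeed, if the two modes of (13) had one, adding its quarter-turn image would give a multiple of $\|z\|^2$. That function decreases strictly only if $\delta<1/\kappa$. Switching at quarter turns is a standard mechanism of instability (Liberzon, 2003). Theorem 2 shows that it is asymptotically the worst one here, in every dimension.

**Remark 2.** Under Rule AV, $y^k$ moves by $O(r^k)$ per stage, so (5) implies that all estimates converge almost surely to a common point. That point need not be the NE. A state with equal estimates and zero trackers is never left, whatever the newcomers' costs. Thus the contraction stated in Lemma 2 of Sun et al. (2026) can fail after the NE moves, and we have not used it.

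**Remark 3.** The separation $\tau$ in Lemma 4 may be taken as large as desired. Above the thresholds, no minimum time between membership changes that is independent of $\alpha$ restores stability for all small $\alpha$.

## 4. EXAMPLE

Take $\mu=1$, $L=100$, and nominal cluster size $199$. The following conclusions come from the formulas above, for small $\alpha$ and $p$.

| Cluster sizes | $\varepsilon$ | Conclusion |
|---|---|---|
| $199\pm1$ | $0.005$ | Rule MP is stable for every game satisfying Assumptions 1–4. |
| $199\pm3$ | $0.015<\pi/208$ | Both rules are stable for every such quadratic game with constant Jacobian. |
| $199\pm4$ | $0.02$ | Game (13) is destabilizable under both rules. |

In the second row, the size-weighted pseudo-gradient of (13) can already fail to be monotone. In the third, (14) with $\delta=0.02$ gives $\lambda\approx1.0043$, so the construction in Theorem 2(b) applies. A fluctuation of two percent therefore causes divergence, although no cluster's cost function ever changes.

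## 5. CONCLUSION

This paper determined how much the cluster sizes of an unconstrained open game may fluctuate before gradient tracking with small constant stepsizes loses stability. The worst-case threshold is $1/\kappa$ in general, and $\frac{\pi}{2\kappa}+O(\kappa^{-2})$ for quadratic games with a fixed Jacobian. The endpoint $\varepsilon=1/\kappa$ and the second-order term are not settled, and the constants $\alpha_0,p_0$ have not been optimized. Strategy constraints, fixed nonlinear games, and populations that fluctuate without regard to the state are directions for further work.
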